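# Can the Principal Direction be Worse than a Random One?

Claude

*Autonomous unpublished manuscript*

## Abstract

On data of covariance dimension $d$, random projection trees and 2-means trees halve the average cell diameter within $O(d)$ levels. PCA trees are known to match this rate when the data has light tails. We ask whether they always match it over many levels, and show that they do not. There are data sets, close to a $d$-dimensional subspace and free of outliers, on which every cell in the first $\Omega(d\log^* d)$ levels of the PCA tree keeps 99% of the original variance. On the same data, a random projection tree removes 99% of the variance, in expectation, within $O(d)$ levels. The PCA tree in question is uniquely determined, and is the same whether cells are split at the median or at the mean.

## 1 INTRODUCTION

A spatial partition tree cuts a data set in two and recurses on each part. Its value for quantization, regression or search depends on how quickly the cells shrink. Among the rules for choosing a cut, that of the *principal direction* (PD, or PCA) tree [Spr91] has an obvious appeal: cut across the direction in which the data varies most. The *random projection* (RP) tree [DF08] picks its direction without looking at the data.

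Verma, Kpotufe and Dasgupta [VKD09] compare these rules on cells whose variance is concentrated in $d$ directions. For cells without outliers, their findings and those of [DF08] are as follows.

> An RP or 2-means split removes an $\Omega(1/d)$ fraction of a cell's variance. A PD split removes an $\Omega(1/k^2)$ fraction, where $k\le d$ is an effective rank, and an $\Omega(1/k)$ fraction if the data has light tails.

They attribute the gap between $k$ and $k^2$ to heavy tails, on the strength of a single-split example that they omit. The $k^2$ bound was later extended to directions found by power iteration [MMW12]. In the experiments of both papers, PD trees do better than RP trees.

One bad split, however, says little about a whole tree. Consider $2d$ tight clusters at the points $\pm\sqrt d\,e_i$. A median cut across coordinate $i$ can separate two of the clusters and bisect the others, leaving the covariance almost unchanged. But this works only once per coordinate. A second cut wipes out that coordinate's variance in one child and doubles it in the other. So one might expect heavy tails to delay a PD tree by only $O(d)$ levels, in which case the principal direction would always do as well as a random one, up to constants.

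We show that the delay can last $\Omega(d\log^* d)$ levels, where $\log^*$ is the iterated logarithm. To our knowledge this is the first lower bound for PD trees that is superlinear in covariance dimension. It shows that the linear rate of [VKD09] needs a tail condition even after averaging over levels.

The proof has two parts. Section 4 renews the example above again and again, each time in a new orthonormal basis that depends on the path taken so far. It uses the fact that indicators of subgroups are sparse both before and after a Fourier transform [DS89]. The closest precedent we know is the lower bound of [BLL+19] for subsampled Hadamard matrices, which finds a subspace inside a random set of frequencies. Here we need a whole distribution of such configurations, with nearly the identity as its covariance, in a form that can be fed back into the construction. Section 5 then perturbs the data so that each prescribed cut is the exact principal one.

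## 2 DIAMETER, DIMENSION AND SPLITTING RULES

### 2.1 DEFINITIONS

We identify a cell $A$ with the data in it. Its diameter $\Delta(A)$ is its largest interpoint distance. Its average diameter $\Delta_a(A)$ is the root mean square interpoint distance, so that
$$\Delta_a^2(A)=2\operatorname{tr}\operatorname{cov}(A).$$
For a partition $\mathbf A$, the quantities $\Delta^2(\mathbf A)$ and $\Delta_a^2(\mathbf A)$ are averages over its cells, weighted by their sizes. A cell has *covariance dimension* $(d,\epsilon)$ if the top $d$ eigenvalues of its covariance make up at least a $1-\epsilon$ fraction of the trace.

The PD rule splits a cell at the median along its top eigenvector; an even number of distinct projections is divided into equal halves. The RP rule does the same along a uniformly random direction. The 2M rule uses an optimal 2-means partition.

In [DF08, VKD09], these *splits by projection* are used only when $\Delta^2(A)\le c\,\Delta_a^2(A)$, for a constant $c>4$. Other cells are *split by distance*, at the median distance from their mean.

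We write $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.2 KNOWN GUARANTEES

**Proposition 1** ([DF08]; Propositions 1, 2 and 4 of [VKD09]). *There are $c_1,c_2\in(0,1)$, depending only on $c$, such that the following hold when $A$ is split into $\mathbf A=\{A_1,A_2\}$.*

*(i) For a split by distance, $\Delta^2(\mathbf A)\le(1/2+2/c)\Delta^2(A)$.*

*(ii) For an RP or 2M split by projection, if $A$ has covariance dimension $(d,c_1)$, then $\mathbb E\,\Delta_a^2(\mathbf A)\le(1-c_2/d)\Delta_a^2(A)$.*

## 3 A LOWER BOUND FOR PD TREES

**Proposition 2** (Main result). *There is an absolute constant $c_0>0$ such that, for every $\epsilon\in(0,1/4]$ and all $d\ge d_0(\epsilon)$, there are a finite set $\mathbf X\subset\mathbb R^D$ and a depth $l\ge c_0\,d\log^*d$ with these properties.*

*(i) Every point of $\mathbf X$ has squared norm at most $(1+\epsilon)d$ and lies within $\sqrt{\epsilon d}$ of the subspace $\mathbb R^d\subset\mathbb R^D$.*

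*(ii) Every cell $A$ of depth at most $l$ in the PD tree has $\operatorname{tr}\operatorname{cov}(A)\ge(1-\epsilon)d$.*

*(iii) Every cell of depth less than $l$ has a simple top eigenvalue. Along its top eigenvector, the two halves of the cell are separated by a gap that contains the mean.*

It suffices to prove this for the tree that always splits by projection. Indeed, (i) and (ii) give $\Delta^2(A)<4\Delta_a^2(A)$, so no split by distance is triggered. They also show that each of these cells has covariance dimension $(d,2\epsilon)$, and that
$$\Delta_a^2(A)\ge(1-2\epsilon)\,\Delta_a^2(\mathbf X).$$
By (iii) there are no ties to break, and splitting at the mean, as in [Bol98], gives the same tree.

The other two rules have no trouble with this data.

**Proposition 3.** *Let $\alpha\in(0,1)$, and let $\mathbf X$ be as above with $\epsilon\le c_1\alpha/2$. For some $l'=O(d/\alpha^2)$, level $l'$ of the RP tree, or of the 2M tree, satisfies $\mathbb E\,\Delta_a^2(\mathbf A_{l'})\le\alpha\,\Delta_a^2(\mathbf X)$.*

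*Proof.* Follow a random data point down the tree. The values $\Delta^2$ and $\Delta_a^2$ of its cell are both supermartingales bounded by $5d$.

Call a cell *large* if $\Delta_a^2>\alpha d$. A large cell has covariance dimension $(d,2\epsilon/\alpha)$ by (i). By Proposition 1, splitting it lowers $\Delta^2+\Delta_a^2$ by at least $c'\alpha$ in expectation, where $c'=\min(c_2,1/2-2/c)$. So the first $l'$ cells on the path are all large with probability at most $10d/(c'\alpha l')$. Stopping at the first cell that is not large gives
$$\mathbb E\,\Delta_a^2(\mathbf A_{l'})\le\alpha d+\frac{50d^2}{c'\alpha l'}.$$
Since $\Delta_a^2(\mathbf X)\ge 3d/2$, any $l'\ge100d/(c'\alpha^2)$ will do. □

In terms of vector quantization, a PD tree with $2^{\Omega(d\log^*d)}$ codewords can be barely better than a single codeword. At equal depth, its error can exceed that of the RP tree by an arbitrarily large factor.

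## 4 CUTS THAT PRESERVE COVARIANCE

In this section we choose the cuts ourselves, with no requirement that they be principal. A leaf of a complete binary tree of depth $l$ is a string $\sigma\in\{\pm1\}^l$. We write $\sigma_{<t}=(\sigma_1,\dots,\sigma_{t-1})$ for the node at which the $t$-th cut is made. Let $m=\lfloor d/8\rfloor$ and $l=Lm$, and divide the steps $1,\dots,l$ into $L$ consecutive *phases* of length $m$.

**Proposition 4.** *For every $L\ge1$ and $\eta\in(0,1)$ there is a $d_1$, with $\log^*d_1\le CL+\log^*(1/\eta)$, such that the following holds for all $d\ge d_1$. There are unit vectors $u_t=u_t(\sigma_{<t})\in\mathbb R^d$, orthonormal within each phase, and for every leaf $\sigma$ a finitely supported random vector $x\in\mathbb R^d$, such that*
$$\mathbb E x=0,\qquad\|\operatorname{cov}(x)-I\|\le\eta,$$
*and, with probability one,*
$$\|x\|^2\le(1+\eta)d,\qquad \sigma_t\,u_t\cdot x\ge-\eta\quad(1\le t\le l).$$

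### 4.1 TEMPLATES

We build $x$ from independent blocks, each a function of a uniformly random seed.

Let $G=\mathbb F_2^s$, with characters $\chi_\alpha(g)=(-1)^{\alpha\cdot g}$. A mean-zero function $F:G\to\mathbb R^B$ can be written $F=\sum_{\alpha\ne0}F_\alpha\chi_\alpha$. We call the vectors $F_\alpha$ its *atoms*.

**Definition 1.** *A template of dimension $B$ is such a function $F$, together with a set $J\subset[B]$ of active coordinates and a set $S\subset G\setminus\{0\}$ of exceptional frequencies, such that each $F_\alpha$ with $\alpha\notin S$ has at most one nonzero active coordinate.*

The covariance of $F$ is $C_0+C_1$, where
$$C_0=\sum_{\alpha\notin S}F_\alpha F_\alpha^\top,\qquad C_1=\sum_{\alpha\in S}F_\alpha F_\alpha^\top.$$

Cuts will fix the signs of active coordinates. Fixing several signs within one atom would correlate those coordinates and could create a large eigenvalue. This is why the exceptional atoms will be kept away from the cuts.

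### 4.2 A SINGLE PHASE

Let $V=\mathbb F_2^r$ and $N=2^r$. For $x=\sum_{\kappa\in V}x_\kappa\otimes e_\kappa\in\mathbb R^B\otimes\mathbb R^V$, define its *copies*
$$x[v]=N^{-1/2}\sum_\kappa\chi_\kappa(v)\,x_\kappa\in\mathbb R^B\qquad(v\in V).$$
The map $x\mapsto(x[v])_{v}$ is an isometry onto $(\mathbb R^B)^N$. Old cuts will constrain the copies, and new cuts will constrain the coordinates $x_{i\kappa}$.

**Proposition 5** (Lifting a template). *Let $q\ge2$, let $Q\ge 2$ be a power of two, and let $\tau\in(0,1)$. Let $F$ be a template with $\|C_0\|+q\|C_1\|\le2$, and let $N\ge(BQq^{|G|}/\tau)^C$ be a power of two. Then there are sets $J''\subset J'\subset[B]\times V$ with*
$$|J'|\ge(1-2/q)|J|N,\qquad |J''|\ge|J'|/2,$$
*such that for every $\sigma\in\{\pm1\}^{J''}$ there is a template $F'$ of dimension $BN$, with active set $J'$, satisfying:*

*(a) $\|C_0'-I\|\le\|C_0-I\|+q\|C_1\|+2/Q$, and $\|C_1'\|\le3/Q$.*

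*(b) $\sigma_{i\kappa}\,(e_i\otimes e_\kappa)\cdot F'\ge-\tau$ everywhere, for each $(i,\kappa)\in J''$.*

*(c) If $u$ is a unit vector and $u\cdot F\ge-\beta$ everywhere, then $u\cdot F'[v]\ge-\sqrt Q\,\beta-\tau$ everywhere, for each $v\in V$.*

*The seed of $F'$ has at most $(2N)^{s+2}(1+s\log_2Q)+B$ bits.*

*Proof.* In this proof, $O(\cdot)$ hides a fixed power of $BQq^{|G|}$, and $\alpha,\alpha'$ range over nonzero elements of $G$. Note that $\|F_\alpha\|^2\le2$.

**Step 1: random labels.** Give each $\kappa\in V$ an independent label, as follows. Declare $\kappa$ *reserved* with probability $1/q$, and independently draw uniform signs $\sigma_{i\kappa}$ for $i\in J$. On the group $P=V\times\{\pm1\}$ define
$$h_\alpha(\kappa,\xi)=\begin{cases}
q\,\mathbf 1[\kappa\text{ reserved}] & \text{if }\alpha\in S,\\
1+\xi\,\sigma_{i\kappa}\operatorname{sign}F_\alpha(i) & \text{if }\alpha\notin S,\ \kappa\text{ is unreserved, and }F_\alpha(i)\neq0\text{ for some }i\in J,\\
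1&\text{otherwise.}
\end{cases}$$
Each value $h_\alpha(\kappa,\xi)$ lies in $[0,q]$, depends only on the label of $\kappa$, and has mean 1 over that label.

A *placement* is a pair $\pi=(T,g)$, with $T:G\to V$ linear and $g\in G$. Put
$$p_\alpha=(T\alpha,\chi_\alpha(g))\in P,\qquad W(\pi)=\mathbf 1[T\text{ injective}]\prod_\alpha h_\alpha(p_\alpha).$$
For a uniform placement, the $p_\alpha$ are uniform on $P$ and pairwise independent.

We claim that with probability at least $3/4$ over the labels, at most $2N/q-1$ frequencies are reserved and the following three properties hold. Here $\mathbb E$ and $\|\cdot\|_2$ refer to uniform placements or uniform $p=(\kappa,\xi)\in P$.

- **(P1)** For all $\alpha$ and $v$: $\ \mathbb E h_\alpha=1+O(N^{-1/5})$ and $\mathbb E[h_\alpha(\kappa,\xi)\,\xi\chi_\kappa(v)]=O(N^{-1/5})$.
- **(P2)** For all $\alpha$ and all $p$ with $\kappa\ne0$: $\ \mathbb E[W\mid p_\alpha=p]=h_\alpha(p)+O(N^{-1/5})$.
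- **(P3)** For all $\alpha\ne\alpha'$ and all $\phi,\psi:P\to\mathbb R$:
$$\mathbb E[W\phi(p_\alpha)\psi(p_{\alpha'})]=\mathbb E[h_\alpha\phi]\,\mathbb E[h_{\alpha'}\psi]+O(N^{-1/5})\|\phi\|_2\|\psi\|_2.$$

The count of reserved frequencies and (P1) follow from Hoeffding's inequality and a union bound.

For (P2), let $W_\alpha$ be $W$ with the factor $h_\alpha$ omitted. View $\mathbb E[W_\alpha\mid p_\alpha=p]$ as a function of the labels. Its mean is $\Pr[T\text{ injective}\mid T\alpha=\kappa]=1-O(1/N)$. Changing one label changes it by $O(1/N)$, because each $T\alpha'$ with $\alpha'\neq\alpha$ is still uniform. McDiarmid's bounded differences inequality and a union bound give (P2).

For (P3), let $W_{\alpha\alpha'}$ be $W$ with both factors omitted, and set
$$K(p,p')=\mathbb E[W_{\alpha\alpha'}-1\mid p_\alpha=p,\ p_{\alpha'}=p'].$$
We use the four-cycle test for quasirandomness [CGW89]. By two applications of Cauchy–Schwarz, the error in (P3) is at most $q^2\|\phi\|_2\|\psi\|_2\,\Lambda^{1/4}$, where
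$$\Lambda=\mathbb E\prod_{a,b\in\{1,2\}}K(p_a,p_b')=\mathbb E\prod_{a,b\in\{1,2\}}\big(W_{\alpha\alpha'}(\pi_{ab})-1\big)\ \ge 0.$$
Here $p_1,p_2,p_1',p_2'$ are independent and uniform. Given these, the $\pi_{ab}$ are independent uniform placements subject to $p_\alpha=p_a$ and $p_{\alpha'}=p'_b$.

Extend $\alpha,\alpha'$ to a basis of $G$. The four maps $T_{ab}$ are then specified by $4+4(s-2)$ independent uniform vectors of $V$, which are linearly independent with probability $1-O(1/N)$. In that event all four maps are injective, and the points $T_{11}\alpha''$ with $\alpha''\notin\{0,\alpha,\alpha'\}$ lie outside the images of the other three. As a function of the labels, the factor for $\pi_{11}$ then has mean zero and is independent of the other factors. So $\Lambda$ has mean $O(1/N)$ over the labels, and Markov's inequality gives (P3).

**Step 2: allowing every sign pattern.** Fix a reserved set for which the claim holds for at least $3/4$ of the choices of signs. Let
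$$J'=J\times\{\kappa\neq0:\kappa\text{ unreserved}\}.$$
At least $3/4$ of the patterns in $\{\pm1\}^{J'}$ extend to labels satisfying the claim.

The Sauer–Shelah lemma [Sau72, She72] says that a family of more than $\sum_{i<h}\binom ni$ sign patterns on $n$ coordinates realizes all patterns on some $h$ of them. Taking $h=\lceil|J'|/2\rceil$ gives the set $J''$. Given $\sigma\in\{\pm1\}^{J''}$, fix labels that extend it and satisfy the claim.

**Step 3: a distribution that respects the signs.** Let $\nu$ be the distribution on placements with density $W/\mathbb EW$. By (P1) and (P2), $\mathbb EW=1+O(N^{-1/5})$. Define
$$x(\pi)=\sqrt N\sum_\alpha\chi_\alpha(g)\,F_\alpha\otimes e_{T\alpha}.$$
On the support of $\nu$, distinct atoms occupy distinct nonzero frequencies, and exceptional atoms occupy reserved ones. The second case in the definition of $h_\alpha$ therefore gives
$$\sigma_{i\kappa}\,x(\pi)_{i\kappa}\ge0\qquad\text{for }(i,\kappa)\in J'.\tag{1}$$
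Averaging (P2) over $\xi$ shows that, for $\kappa\ne0$,
$$M_\kappa:=N\sum_\alpha\nu(T\alpha=\kappa)\,F_\alpha F_\alpha^\top=C_0+q\,\mathbf 1[\kappa\text{ reserved}]\,C_1+O(N^{-1/5}).\tag{2}$$
By (P1) and (P2), the mean $\bar x=\mathbb E_\nu x$ is small in both bases:
$$|\bar x_{i\kappa}|=O(N^{-1/2}),\qquad\|\bar x[v]\|=O(N^{-1/5}).\tag{3}$$

Now take a unit vector $y=\sum_\kappa y_\kappa\otimes e_\kappa$. Then $y\cdot x=\sum_\alpha\phi_\alpha(p_\alpha)$, where $\phi_\alpha(\kappa,\xi)=\sqrt N\,\xi\,F_\alpha\cdot y_\kappa$ has $\|\phi_\alpha\|_2^2\le2$. The second moments of these terms add up to $\sum_{\kappa\ne0}y_\kappa^\top M_\kappa y_\kappa$. Their pairwise covariances under $\nu$ are $O(N^{-1/5})$: apply (P3) to each product, and again with $\psi=1$ to each mean. Hence
$$\|\operatorname{cov}_\nu(x)\|\le2+O(N^{-1/5}).\tag{4}$$

There are $(2N)^s$ placements. Round the probabilities of $\nu$ to multiples of $2^{-s'}=(2N)^{-s-2}$, without enlarging the support. This moves $\nu$ by at most $N^{-2}$ in total variation. Since $\|x\|^2=O(N)$, statements (1)–(4) remain true for the rounded distribution, which we use from now on. It is the law of $\pi_a=(T_a,g_a)$ for a uniform $a\in\mathbb F_2^{s'}$.

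**Step 4: recovering a template.** The function $a\mapsto x(\pi_a)$ need not have sparse atoms. We repair this by keeping only those $\alpha$ that lie in the kernel of a random linear map.

The new seed consists of $a$, a linear map $z_b:G\to\mathbb F_2^{\log_2Q}$ for each $b\in\mathbb F_2^{s'}$, and bits $f_1,\dots,f_B$. Set
$$F'=\sqrt{NQ}\sum_{\alpha:\,z_a(\alpha)=0}\chi_\alpha(g_a)\,F_\alpha\otimes e_{T_a\alpha}\ -\ \frac{\bar x}{\sqrt Q}\ +\ \sum_{i=1}^B(-1)^{f_i}\,e_i\otimes e_0.\tag{5}$$

Substitute $\mathbf 1[z_a(\alpha)=0]=Q^{-1}\sum_w(-1)^{w\cdot z_a(\alpha)}$. The terms with $w=0$, together with the constant, give $(x(\pi_a)-\bar x)/\sqrt Q$. Declare the nontrivial characters of $a$ alone to be exceptional. Then $C_1'=\operatorname{cov}_\nu(x)/Q$.

The terms with $w\ne0$ add up to
$$\sqrt{N/Q}\sum_{b}\sum_\alpha\sum_{w\ne0}\mathbf 1[a=b]\,(-1)^{w\cdot z_b(\alpha)}\,\chi_\alpha(g_b)\,F_\alpha\otimes e_{T_b\alpha}.$$
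The characters $(-1)^{w\cdot z_b(\alpha)}$ are nontrivial, and are distinct for distinct triples $(b,\alpha,w)$. So after expanding $\mathbf 1[a=b]$, each atom of this sum is a multiple of a single vector $F_\alpha\otimes e_{T_b\alpha}$. That vector has at most one nonzero coordinate in $J'$ if $\alpha\notin S$, and none if $\alpha\in S$. The atoms $e_i\otimes e_0$ have none either. Thus $F'$ is a template, with
$$C_0'=I\otimes e_0e_0^\top+(1-1/Q)\sum_{\kappa\ne0}M_\kappa\otimes e_\kappa e_\kappa^\top.$$

Part (a) now follows from (2) and (4). Each coordinate of the first sum in (5) is either $0$ or $\sqrt Q$ times that of $x(\pi_a)$, so (b) follows from (1) and (3).

For (c), copy $v$ of the first sum in (5) is
$$\sqrt Q\sum_{\alpha\in\ker z_a}F_\alpha\,\chi_\alpha(g_a+T_a^\top v).$$
This is $\sqrt Q$ times the average of $F$ over a coset of $(\ker z_a)^\perp$, so its inner product with $u$ is at least $-\sqrt Q\beta$. The copies of the other two terms have norm $O(N^{-1/5})$. □

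### 4.3 MULTIPLE PHASES

*Proof of Proposition 4.* Let $q=4L$, let $Q$ be a power of two in $[100L^2/\eta,\,200L^2/\eta]$, and let $\tau=\eta/(2LQ^{L/2})$.

We first prepare finite lists of templates, which do not depend on $d$. The list $\mathcal F_0$ holds just $F(g)=(-1)^g$, with $B_0=1$, $J=\{1\}$ and $S=\emptyset$. To get $\mathcal F_j$, apply Proposition 5 to every member of $\mathcal F_{j-1}$ with a common value $N_j$, and collect the lifts for all sign patterns. These have dimension $B_j=B_{j-1}N_j$.

By induction, members of $\mathcal F_j$ satisfy
$$\|C_0-I\|\le j(3q+2)/Q,\qquad\|C_1\|\le3/Q.$$
For $j\le L$, this keeps the hypothesis of Proposition 5 true and puts the covariance within $\eta/4$ of $I$. At least a $(1-2/q)^L\ge1/2$ fraction of the coordinates is active.

Let $n_j$ be the largest of $Q/\tau$ and of all the dimensions, group sizes and list sizes up to stage $j$. Choosing each $N_j$ as small as allowed gives $n_{j+1}\le2^{2^{n_j^C}}$. So $n=n_L$ satisfies $\log^*n\le CL+\log^*(1/\eta)$. We take $d_1$ to be a large fixed power of $n$.

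Along each path of the tree we maintain an orthogonal decomposition of $\mathbb R^d$ into *blocks*. Each block has an orthonormal basis and carries a template. Initially there are $d$ one-dimensional blocks, all *live*. Phase $j$ has three steps.

1. Form as many groups as possible of $N_j$ live blocks with the same template. Permanently retire the blocks left over.
2. Merge each group into one live block, whose copies are the members of the group. From the sets $J''$ of the new blocks, choose any $m$ basis vectors as the directions $u_t$ of this phase.
3. Once the signs of this phase are known, give each new block the corresponding lifted template. Use the sign $+1$ for unchosen elements of $J''$.

The retired blocks have total dimension at most $Ln^2\le d/2$. Each new block has $|J''|\ge B_j/4$. So step 2 always has at least $d/8$ vectors to choose from.

At a leaf, every $u_t$ lies within a single block. By (b) and (c), that block's template satisfies
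$$\sigma_tu_t\cdot F\ge-\tau\sum_{i<L}Q^{i/2}\ge-\eta/2.$$
Let $\tilde x$ be obtained by evaluating the templates of all blocks at independent uniform seeds. It has mean zero, its covariance is within $\eta/4$ of $I$, and $\sigma_tu_t\cdot\tilde x\ge-\eta/2$ for all $t$.

Finally, $\|\tilde x\|^2$ is a sum of at most $d$ independent terms in $[0,2n^2]$. By Hoeffding's inequality it exceeds $(1+\eta/2)d$ with probability at most $\exp(-\eta^2d/32n^4)\le d^{-3}$. Condition on the complementary event and recenter to get $x$. Since $\|\tilde x\|^2\le2n^2d$ always, this shifts the vectors and changes the covariance by only $O(n^2/d^2)$, which the remaining slack absorbs. □

## 5 MAKING THE CUTS PRINCIPAL

Proposition 4 leaves two defects. Points may cross a cut by as much as $\eta$, and $u_t$ is only a direction of nearly maximal variance. We remove both using extra coordinates of small total variance.

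Let $\theta\le1/4$, to be chosen later. Put $\gamma=\theta^{2L+4}$ and $\eta=\gamma/(10(L+1))$, and take $u_t$ and $x$ from Proposition 4.

### 5.1 AN EXACT COVARIANCE

The following device is borrowed from Krivine's proof of Grothendieck's inequality [Kri79].

**Proposition 6.** *If $\Xi$ is symmetric and $\|\Xi\|\le\gamma/10$, there is a finitely supported, mean-zero random vector $\zeta$ with covariance $\gamma I+\Xi$ and $|\zeta_i|\le\sqrt{2\gamma}$ for all $i$.*

*Proof.* Let $a_i=(\gamma+\Xi_{ii})^{1/2}$. Let $\Omega$ have zero diagonal and off-diagonal entries $\Xi_{ij}/(a_ia_j)$, so that $\|\Omega\|\le1/4$. The operator norm is submultiplicative under entrywise products. Hence the entrywise sine $\sin(\pi\Omega/2)$ has norm at most $\sinh(\pi/8)<1$, and there is a centered Gaussian vector $g$ with covariance $I+\sin(\pi\Omega/2)$.

Take $\zeta_i=a_i\operatorname{sign}g_i$. The identity $\mathbb E[\operatorname{sign}g_i\operatorname{sign}g_j]=\frac2\pi\arcsin\mathbb E[g_ig_j]$ gives the required covariance. □

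Fix a leaf $\sigma$. Let $U$ be the $(d+l)\times d$ matrix with rows $e_1,\dots,e_d,u_1,\dots,u_l$. We count the first $d$ rows as phase 0, so $\|U\|^2\le L+1$. Apply Proposition 6 with $\Xi=U(I-\operatorname{cov}(x))U^\top$, take $\zeta$ independent of $x$, and set $y=Ux+\zeta$. Then
$$\mathbb Ey=0,\qquad\operatorname{cov}(y)=UU^\top+\gamma I,\qquad\sigma_ty_{d+t}\ge-\eta-\sqrt{2\gamma}>-\theta^{L+1}.\tag{6}$$

### 5.2 THE DATA DISTRIBUTION

Give each row $i$ in phase $j$ the *margin* $\rho_i=\theta^{j+1}$. Take the Cholesky factorization
$$H:=UU^\top+\gamma I+\operatorname{diag}(\rho_i^2)=RR^\top,$$
with $R$ lower triangular. The first $d+t$ rows of $R$, and of $R^{-1}$, depend only on $\sigma_{<t}$.

The ambient space $\mathbb R^D$ has the $d$ original coordinates, plus one for each internal node of the tree. Let $\iota_\sigma:\mathbb R^{d+l}\to\mathbb R^D$ be the isometry that fixes the first $d$ coordinates and sends coordinate $d+t$ to that of the node $\sigma_{<t}$.

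Draw $\sigma$ uniformly, draw $x$ and $y$ given $\sigma$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\sigma_{<t}]$. Define
$$b_i=\rho_i\,\iota_\sigma R^{-1}e_i,\qquad\delta_t=\mathbb E_t\,b_{d+t},\qquad X=\iota_\sigma R^{-1}y+\sum_{t=1}^l\sigma_t\delta_t.$$

### 5.3 ITS PRINCIPAL DIRECTIONS

**Proposition 7.** *Given $\sigma_{<t}$, the top eigenvalue of the covariance of $X$ is simple and equals 1. Its eigenvector is $w_t=\iota_\sigma R^\top e_{d+t}$, and $\sigma_t\,w_t\cdot(X-\mathbb E_tX)>0$ with probability one.*

*Proof.* The vector $w_t$ depends only on $\sigma_{<t}$. On every leaf below this node, $w_t\cdot b_i=\rho_i\mathbf 1[i=d+t]$. Averaging gives $w_t\cdot\delta_{t'}=\rho_{d+t}\mathbf 1[t'=t]$ for $t'\ge t$. Therefore
$$w_t\cdot(X-\mathbb E_tX)=y_{d+t}+\rho_{d+t}\sigma_t,$$
which has the sign of $\sigma_t$ by (6).

Given $\sigma$, the vector $\iota_\sigma R^{-1}y$ has mean zero and covariance $\iota_\sigma\iota_\sigma^\top-\sum_ib_ib_i^\top$. The terms $\sigma_{t'}\delta_{t'}$ are martingale differences and are functions of $\sigma$. So the conditional covariance $\Sigma_t$ of $X$ satisfies
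$$I-\Sigma_t=\mathbb E_t\Big[(I-\iota_\sigma\iota_\sigma^\top)+\sum_{i<d+t}b_ib_i^\top+\sum_{t'\ge t}(b_{d+t'}-\delta_{t'})(b_{d+t'}-\delta_{t'})^\top\Big].$$
All three terms are positive semidefinite, and all three annihilate $w_t$. Thus $w_t$ is a top eigenvector, with eigenvalue 1.

Conversely, suppose $(I-\Sigma_t)v=0$. The first term forces $v$ into the range of $\iota_\sigma$ for every leaf below the node. Since $\sigma_t$ takes both values, $v$ vanishes on the coordinates of all deeper nodes. Hence $v=\iota_\sigma R^\top z$ for some $z$ supported on the first $d+t$ indices. The second term forces $\rho_iz_i=v\cdot b_i=0$ for $i<d+t$. So $v$ is a multiple of $w_t$. □

### 5.4 THE SIZE OF THE PERTURBATION

**Proposition 8.** *With probability one, $\|X-(x,0)\|\le C(\theta L\sqrt d+\sqrt L)$.*

*Proof.* We treat $R^{-1}Ux$, $R^{-1}\zeta$ and $\sum_t\sigma_t\delta_t$ in turn.

Since $UU^\top\preceq H$, we have $\|R^{-1}Ux\|\le\|x\|$. The first $d$ coordinates of $R^{-1}Ux$ are $x/a$, where $a=(1+\gamma+\theta^2)^{1/2}$. So
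$$\|R^{-1}Ux-(x,0)\|^2\le2(1-1/a)\|x\|^2\le4\theta^2d.$$
Since $H\succeq\theta^{2L+2}I$, we also have $\|R^{-1}\zeta\|^2\le2\theta^2(d+l)$.

For the last part we need bounds on the numbers $\rho_i(R^{-1})_{i'i}$. All are at most 1 in absolute value, because $\operatorname{diag}(\rho_i^2)\preceq H$. We claim that they are at most $\theta\sqrt{2L}$ when $i$ and $i'$ lie in the same phase $j\ge1$.

Let $R_j$ be the diagonal block of $R$ for that phase, so that $R_j^{-1}$ is the corresponding block of $R^{-1}$. Let $U_j$ and $U_{<j}$ be the rows of $U$ in that phase and in earlier ones. The matrix $R_jR_j^\top$ is a Schur complement, and earlier margins are at least $\theta^j$. So for any $z$,
$$\|R_j^\top z\|^2\ge\min_{z'}\Big(\|U_{<j}^\top z'+U_j^\top z\|^2+\theta^{2j}\|z'\|^2\Big).$$
The rows of $U_j$ are orthonormal, so for every $z'$,
$$\|z\|\le\|U_{<j}^\top z'+U_j^\top z\|+\sqrt L\,\|z'\|.$$
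Cauchy–Schwarz now gives $\|R_j^{-1}\|^2\le1+L\theta^{-2j}$. Multiplying by $\rho_i^2=\theta^{2j+2}$ proves the claim.

Write $\delta_t=\sum_{h\ge0}\delta_t^{(h)}$, where $\delta_t^{(h)}$ is supported on the $2^h$ nodes that lie $h$ levels below $\sigma_{<t}$. Each of these nodes is reached with probability $2^{-h}$. So its entry is $2^{-h}$ times the value of $\rho_{d+t}(R^{-1})_{d+t+h,\,d+t}$ at that node. It follows that $\|\delta_t^{(h)}\|^2\le2^{-h}$ always, and that $\|\delta_t^{(h)}\|^2\le2^{-h}\cdot2L\theta^2$ when $t$ and $t+h$ share a phase.

For fixed $h$, the vectors $\delta_t^{(h)}$ are mutually orthogonal, and $t$ and $t+h$ lie in different phases for at most $hL$ values of $t$. Therefore
$$\Big\|\sum_t\sigma_t\delta_t\Big\|\le\sum_{h\ge0}2^{-h/2}\big(2L\theta^2l+hL\big)^{1/2}\le C(\theta L\sqrt d+\sqrt L).\qquad\square$$

### 5.5 PROOF OF THE MAIN RESULT

*Proof of Proposition 2.* Take $\theta=\epsilon/(CL)$ and $d\ge\max(d_1,CL/\epsilon^2)$, with $C$ large. Then $\eta\le\epsilon/10$, and Proposition 8 gives $\|X-(x,0)\|\le\epsilon\sqrt d/10$. So $X$ is within $\epsilon\sqrt d/10$ of $\mathbb R^d$, and $\|X\|\le(1+\epsilon/5)\sqrt d$.

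Given any prefix of $\sigma$, the vector $x$ has mean zero and $\mathbb E\|x\|^2\ge(1-\eta)d$. By the triangle inequality in $L^2$, the conditional covariance of $X$ has trace at least $(1-\epsilon/5)^2d$. Thus the bounds in (i) and (ii) hold strictly for $X$ and its conditional distributions.

Given $\sigma$, the distribution of $X$ has finite support. Approximate it by the uniform distribution on a large set of distinct points close to that support, using the same number of points for every leaf. Let $\mathbf X$ be the union of these sets.

Means, covariances and simple eigenvectors vary continuously, and the inequalities of Proposition 7 are strict. So for a fine enough approximation, each node still has a simple top eigenvalue. The hyperplane through its mean, normal to its top eigenvector, still strictly separates its two children. The children have equal size, so this is also the median split. By induction on depth, the cells of the PD tree are exactly the nodes of our tree, and (i)–(iii) follow.

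Finally, $1/\eta=(CL/\epsilon)^{O(L)}$, so all our requirements on $d$ are met once $\log^*d\ge CL+\log^*(1/\epsilon)$. For $d\ge d_0(\epsilon)$ we may therefore take $L=\lfloor\log^*d/(2C)\rfloor$. This gives $l=L\lfloor d/8\rfloor\ge c_0\,d\log^*d$. □

## 6 DISCUSSION

In the worst case over data of covariance dimension $d$, PD trees are asymptotically slower than both RP trees and 2M trees. The construction needs enormous values of $d$, of $D$ and of the sample size. It therefore cannot be tested experimentally, and it does not contradict the good performance reported in [VKD09].

We do not claim that $\log^* d$ is the right factor: the one-split bound of [VKD09] corresponds to $O(d^2)$ levels, and we have not determined the true rate. Also, our data lies close to a $d$-dimensional subspace rather than inside one. Proposition 4 takes place entirely in $\mathbb R^d$, and it would be interesting to know whether its cuts can be made principal without extra coordinates.
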